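# Hard labels sampled from sparse targets leave rotation invariant algorithms open to adversarial attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotation invariant algorithms include gradient descent on any network with a fully connected, Gaussian-initialized input layer. On hard labels sampled from a sparse logistic target in dimension $d$, they are known to incur excess risk $\Omega(d/n)$. That penalty vanishes once $n\gg d$. We show that a much larger one persists up to $n\approx d^2$.

If $n+d\ll\varepsilon^2d^2$, a single attack, which changes each irrelevant feature by at most $\varepsilon$, reduces every rotation invariant algorithm to chance. The attack is computed from the training set and never sees the algorithm. The target may be nonlinear, and the irrelevant features may be dependent, anisotropic and non-Gaussian.

For Gaussian irrelevant features we find the optimal limiting robust error exactly: a set of perturbations of Gaussian width $\omega$ acts as a perturbation of the *relevant* features of radius $\omega/\sqrt n$ in the Fisher metric. In the logistic model, $\ell_\infty$ robustness therefore takes $\Theta(\varepsilon^2d^2)$ sampled hard labels. It takes $\Theta(\varepsilon d^{3/2})$ thresholded labels or $d$ soft labels, while a spindly network needs only polylogarithmically many sampled labels. The main tool is a Hamiltonian flow that rotates the training set without changing its distribution.

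## 1. Introduction

A learner that has found a sparse target should ignore the irrelevant features. Rotation invariant algorithms have difficulty doing so, because they cannot tell a coordinate axis from any other direction. With fewer than $d$ examples they fail on simple sparse problems (Ng, 2004; Warmuth & Vishwanathan, 2005; Warmuth et al., 2021), and with more they are misled by label noise (Warmuth et al., 2025). Ghosh et al. (2026) studied the model

$$
x\sim\mathcal N(0,I_d),\qquad \mathbb P(y=1\mid x)=\sigma(x^\top w^\star),\tag{1}
$$

where $\sigma$ is the logistic function and $w^\star$ is a sparse unit vector. They showed that sampling the labels already forces excess risk $\Omega(d/n)$.

These results suggest that the symmetry is harmless when $n\gg d$. A linear classifier shows why it may not be. Each irrelevant weight has size about $1/\sqrt n$, so changing each irrelevant feature by $\pm\varepsilon$ can move the score by $\varepsilon d/\sqrt n$. This calculation does not apply to a deep network, which could saturate, smooth its input, or detect the perturbation. Nor does an excess risk bound help, since it says nothing about predictions away from the data distribution.

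We prove that no rotation invariant algorithm escapes the linear calculation, and that for Gaussian irrelevant features none improves even its constant. For $w^\star=e_1$ and $d^{-1/2}\ll\varepsilon\ll1/\log d$, the number of examples needed for $\ell_\infty$ robustness at radius $\varepsilon$ is as follows.

| Algorithm | Labels | Examples |
|---|---|---|
| best rotation invariant | sampled hard labels | $\Theta(\varepsilon^2d^2)$ |
| best rotation invariant | thresholded, $y=\operatorname{sign}(x_1)$ | $\Theta(\varepsilon d^{3/2})$ |
| best rotation invariant | soft labels | at most $d$ |
| spindly network | sampled hard labels | $O(\log^3d)$ |

The usual reduction to a Bayes predictor controls an average loss, whereas robustness concerns the worst point in a neighborhood. We instead construct a random rotation $Q$ such that the rotated training set has exactly the law of the original one. An invariant algorithm must rotate its classifier along with the data, but the set of allowed perturbations stays fixed. A perturbed positive example for one training set then becomes a perturbed negative example for the other.

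**Notation:** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The unit ball of $\mathbb R^s$ is $\mathbb B$, and $\gamma_k$ is the standard Gaussian density on $\mathbb R^k$. A compact set $K$ has support function $h_K(u)=\max_{\delta\in K}\langle u,\delta\rangle$, radius $\operatorname{rad}(K)=\max_{\delta\in K}|\delta|$, and Gaussian width $\omega(K)=\mathbb E\,h_K(g)$ for standard Gaussian $g$. The symbols $o_P$ and $O_P$ denote orders in probability. Constants $C$ may change between lines and never depend on $n$, $d$ or $\varepsilon$.

## 2. Preliminaries

*Data model:* Write $x=(z,\xi)\in\mathbb R^s\times\mathbb R^m$, with $d=s+m$. The label equals $\pm1$ with probabilities $\pi_\pm>0$. Given $y$, the relevant features $z$ have density $p_y$. The irrelevant features $\xi$ have density $q$ and are independent of $(z,y)$. The model is *$L$-regular* if $p_\pm$ and $q$ are positive and twice continuously differentiable, and

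$$
\mathbb E\big[|z|^2\mid y\big],\quad \mathbb E\big[|\nabla\log p_y(z)|^2\mid y\big],\quad \tfrac1m\mathbb E|\xi|^2,\quad \tfrac1m\mathbb E|\nabla\log q(\xi)|^2
$$

are all at most $L$.

Model (1) with an $s$-sparse target is $(2s+2)$-regular. The conditions on $\xi$ allow $\mathcal N(0,\Sigma)$ whenever $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^{-1}$ are $O(m)$. They also allow any vector with second moment $O(m)$ plus independent standard Gaussian noise.

*Algorithms:* A possibly randomized algorithm $\mathcal A$ maps an i.i.d. training set $D=\{(x_i,y_i)\}_{i=1}^n$ to a classifier $f_D:\mathbb R^d\to\{\pm1\}$. We assume that $f_D(x)$ is jointly Borel in $x$, $D$ and the random seed. Let $F(x;D)$ be the probability over the seed that $f_D(x)=1$, and let $QD=\{(Qx_i,y_i)\}_{i=1}^n$.

**Definition 2.1.** The algorithm is *rotation invariant* if $F(Qx;QD)=F(x;D)$ for all $x$, all $D$ and all orthogonal $Q$.

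This covers gradient descent and SGD on networks of any width and depth whose input layer is fully connected and has a rotation invariant initialization (Warmuth et al., 2021). Weight decay, early stopping, isotropic randomized smoothing and $\ell_2$ adversarial training all preserve the property.

*Robust error:* For a compact set $\mathcal K\subset\mathbb R^d$ of perturbations, let

$$
\operatorname{Err}(\mathcal A,\mathcal K)=\mathbb P\big(f_D(x+\delta)\ne y\text{ for some }\delta\in\mathcal K\big).
$$

The probability is over $D$, the seed and a fresh example $(x,y)$. An *oblivious attack* draws $\delta$ using $D$, $(x,y)$, the data model and its own coins, with no access to the algorithm or the classifier.

*Optimal robust error on the relevant features:* For a symmetric convex compact set $\mathcal C\subset\mathbb R^s$, let

$$
R(\mathcal C)=\inf_g\ \mathbb P\big(g(z+u)\ne y\text{ for some }u\in\mathcal C\big),
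$$

where $g:\mathbb R^s\to\{\pm1\}$ is Borel. Thus $R(\{0\})$ is the Bayes error. Applying inner regularity to the sets on which $g$ is robustly positive or robustly negative gives

$$
1-R(\mathcal C)=\sup\Big\{\pi_+\!\int_{A_+}\!p_++\pi_-\!\int_{A_-}\!p_-\ :\ A_\pm\text{ compact},\ (A_++\mathcal C)\cap(A_-+\mathcal C)=\emptyset\Big\}.\tag{2}
$$

## 3. Lower Bound for Rotation-Invariant Algorithms

### 3.1 Rotating the training set without changing its law

A matrix $V\in\mathbb R^{m\times s}$ generates a rotation that mixes relevant and irrelevant features: $\dot z=V^\top\xi$, $\dot\xi=-Vz$. Under this rotation the log-density of an example changes at rate $\langle\Psi,V\rangle_F$, where

$$
\Psi(x,y)=\xi\,\nabla\log p_y(z)^\top-\nabla\log q(\xi)\,z^\top .
$$

We let $V$ absorb this change, as the momentum does in Hamiltonian Monte Carlo. Fix a positive definite $s\times s$ matrix $M$, keep the labels fixed, and consider

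$$
\dot z_i=V^\top\xi_i,\qquad \dot\xi_i=-Vz_i,\qquad \dot V=\sum_{i=1}^n\Psi(x_i,y_i)M^{-1}.\tag{3}
$$

**Lemma 3.1.** *In a regular model, start (3) from $D$ and an independent $V(0)$ with i.i.d. $\mathcal N(0,M^{-1})$ rows. The flow exists for all $t\in\mathbb R$, and $(D(t),V(t))$ has the same law for every $t$. Moreover $D(t)=Q(t)D$ for an orthogonal matrix $Q(t)$, and $\|Q(t)-I\|\le\int_0^t\|V\|$ for $t\ge0$.*

*Proof.* All inputs obey the same linear equation with an antisymmetric matrix of norm $\|V\|$. Its fundamental solution is $Q(t)$. In particular the norms $|x_i|$ are conserved, so $\dot V$ is bounded along each trajectory. The vector field is $C^1$, so it generates a global flow.

The field is divergence free, because the antisymmetric matrix has trace zero and $\dot V$ does not depend on $V$. Given the labels, the joint log-density is, up to a constant,

$$
\sum_i\log\big(p_{y_i}(z_i)q(\xi_i)\big)-\tfrac12\operatorname{tr}(VMV^\top).
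$$

Its time derivative is $\sum_i\langle\Psi(x_i,y_i),V\rangle_F-\langle\dot VM,V\rangle_F=0$. The flow preserves both volume and density, and hence the law. ∎

In model (1) with $w^\star=e_1$ and $M=1$, we have $\dot V=\sum_iy_i\sigma(-y_iz_i)\xi_i$. Up to a factor $-n$, this is the gradient of the empirical logistic risk at $w^\star$, restricted to the irrelevant coordinates. The flow is driven by the noise that label sampling creates.

### 3.2 One attack for all algorithms

**Theorem 3.2.** *Consider an $L$-regular model, any $n\ge1$ and any $\varepsilon\in(0,1]$. There is an oblivious attack $\delta$, supported on the irrelevant features and satisfying $\|\delta\|_\infty\le\varepsilon$, such that every rotation invariant algorithm has*

$$
\mathbb P\big(f_D(x+\delta)\ne y\big)\ \ge\ \min(\pi_+,\pi_-)\left(1-C\Big(\frac{n+d}{\varepsilon^2d^2}\Big)^{1/4}\right),
$$

*where $C$ depends only on $s$ and $L$.*

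The best constant classifier has error $\min(\pi_+,\pi_-)$, and the Bayes classifier is unaffected by this attack. The proof is in Appendix A and has three steps.

1. Run (3) for a time $T$ somewhat smaller than $1/\sqrt{n+d}$, during which $V$ hardly changes.
2. The rotation moves a perturbation $\varepsilon\operatorname{sign}(V)$ into the relevant coordinates by an amount of order $\varepsilon dT$. This can carry one class onto the other.
3. An unperturbed test point is independent of $V$, so its law changes by only $O(T\sqrt d)$ in total variation.

## 4. The Exact Robust Error

Now let $\xi\sim\mathcal N(0,I_m)$, and fix a regular law for $(z,y)$. Define

$$
\psi(z,y)=\nabla\log p_y(z)+z,\qquad J=\mathbb E\,\psi\psi^\top,\qquad \mathcal E=J^{-1/2}\,\mathbb B .
$$

The matrix $J$ is the Fisher information for tilting the relevant subspace toward one irrelevant direction. We assume $J\succ0$, which means that no direction of $z$ is itself an irrelevant standard Gaussian feature.

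**Theorem 4.1.** *Let $\mathcal K=\varepsilon\mathbb B\times K$, where $K\subset\mathbb R^m$ is symmetric, convex and compact. Suppose that, as $d\to\infty$,*

$$
\frac nd\to\infty,\qquad \varepsilon\to\varepsilon_0<\infty,\qquad \frac{\operatorname{rad}(K)}{\sqrt n}\to0,\qquad \frac{\omega(K)}{\sqrt n}\to\tau<\infty .
$$

*Then*

$$
\inf_{\mathcal A\text{ rotation invariant}}\operatorname{Err}(\mathcal A,\mathcal K)\ \longrightarrow\ R(\varepsilon_0\mathbb B+\tau\mathcal E).
$$

A learner that knows the relevant coordinates attains $R(\varepsilon_0\mathbb B)$ whatever $K$ is. The price of rotation invariance is exactly the ellipsoid $\tau\mathcal E$, and the critical sample size is $\omega(K)^2$. Three cases illustrate this.

* For model (1) with $w^\star=e_1$, we have $J=\kappa:=\mathbb E\,\sigma'(z)\approx0.207$. An $\ell_\infty$ attack of radius $\varepsilon$ is asymptotically equivalent to an attack on $x_1$ alone of radius
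$$
\varepsilon\Big(1+d\sqrt{\tfrac{2}{\pi\kappa n}}\Big).
$$
* For a Euclidean attack of radius $r\gg1$ on the irrelevant features, the critical sample size is $n\asymp r^2d$.
* If the attacker can change a fixed patch of $k\gg\sqrt d$ irrelevant features by at most $1$ each, it is $n\asymp k^2$.

The lower bound is proved in Appendix B. We run (3) with $M=J$ for time $\pi/\sqrt n$. Stationarity determines the speed of the trajectory and bounds its curvature. A curve of bounded curvature cannot close up faster than a circle, and this gives the sharp constant without any Gaussian approximation of a posterior.

The upper bound is proved in Appendix C. It estimates the relevant subspace with the optimal asymptotic variance and then applies an $s$-dimensional robust classifier. This algorithm uses the law of $(z,y)$, as the algorithms in the lower bound also may.

## 5. Rate Separation: the Spindly Network and Other Labels

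Let $w^\star=e_1$ in (1), and let $\mathcal K=[-\varepsilon,\varepsilon]^d$.

*Spindly network:* Write $w=u\odot v$. Run gradient flow on $(u,v)$ for the empirical logistic risk $\widehat{\mathcal L}$, starting from $u=v=d^{-1/2}\mathbf 1$. A standard mirror descent argument shows that this algorithm avoids the lower bound.

**Proposition 5.1.** *Let $d\to\infty$, $n/\log^3d\to\infty$ and $\varepsilon\log d\to0$. At time $T=\sqrt{n/\log d}$, the robust error of $\operatorname{sign}(w(T)^\top x)$ converges to the Bayes error.*

*Soft labels:* The values $\sigma(x_i^\top w^\star)$ at $d$ inputs determine $w^\star$ almost surely. Logistic regression on them is therefore unaffected by any perturbation of the irrelevant features.

*Thresholded labels:* Hard labels that are not sampled fall between the other two cases.

**Theorem 5.2.** *Let $x\sim\mathcal N(0,I_d)$ and $y=\operatorname{sign}(x_1)$, with $d\to\infty$ and $n/d\to\infty$.*

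1. *If $n/(\varepsilon d^{3/2})\to0$, every sequence of rotation invariant algorithms has $\liminf\operatorname{Err}\ge1/2$.*
2. *If $n/(\varepsilon d^{3/2})\to\infty$ and $\varepsilon\to0$, the maximum-margin homogeneous halfspace, which is rotation invariant, has $\operatorname{Err}\to0$.*

Both results are proved in Appendix D. Together with Theorems 3.2 and 4.1, they give the table in the introduction.

## 6. Related works

*Lower bounds for rotation-invariant algorithms:* The closest results are those of Warmuth et al. (2025) and Ghosh et al. (2026). They concern unperturbed test points, where order $d$ examples suffice for any fixed accuracy. Li et al. (2021) prove an $\Omega(d^2)$ sample bound for quadratic targets, whose rotations have order $d^2$ degrees of freedom. Our quadratic bound holds for a target that depends on one coordinate.

*Adversarial examples in networks:* The linear calculation in the introduction follows Goodfellow et al. (2015). Szegedy et al. (2014) observed that attacks transfer between models. Daniely & Schacham (2020) and Bartlett et al. (2021) prove that networks with random weights are vulnerable. For trained networks, Vardi et al. (2022), Frei et al. (2023) and Melamed et al. (2023) analyze two-layer ReLU architectures, and Sanyal et al. (2021) treat classifiers that interpolate noisy labels. Theorem 3.2 assumes neither an architecture nor interpolation, and its attack transfers across the entire invariant class.

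*Sample complexity of robust learning:* Schmidt et al. (2018) separate robust from standard learning for all algorithms in a Gaussian mixture with a dense random mean, at sample sizes below $d$. Without an invariance constraint, $O(d)$ examples suffice to learn halfspaces robustly to any fixed accuracy (Cullina et al., 2018). The barrier at $\varepsilon^2d^2$ is thus caused by the symmetry. Dohmatob & Scetbon (2023) study accuracy and robustness of linear predictors under general norms.

*Techniques:* Bounding robust error by coupling the two classes follows Bhagoji et al. (2019) and Pydi & Jog (2020). Lemma 3.1 adapts the invariance behind Hamiltonian Monte Carlo (Duane et al., 1987; Neal, 2011). The curvature step in Appendix B is the classical argument for the bow lemma of A. Schur and E. Schmidt. Appendix C combines Yatracos's minimum distance estimate with Le Cam's one-step correction.

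## 7. Conclusion

When the labels are sampled, a rotation invariant algorithm can be accurate after order $d$ examples, but it cannot be robust at radius $\varepsilon$ before order $\varepsilon^2d^2$. Changing the upper layers of the network, the loss or the training time does not help. Soft labels remove the barrier, and so does breaking the symmetry.

Our lower bounds do not cover methods that use the coordinate system, such as Adam or $\ell_\infty$ adversarial training. We have not tracked the dependence on $s$, and the exact robust error for non-Gaussian irrelevant features remains open.

## Appendix A. Proof of Theorem 3.2

Put

$$
\eta=\Big(\frac{n+d}{\varepsilon^2d^2}\Big)^{1/4},\qquad T=\frac{\eta}{\sqrt{n+d}}.
$$

We may assume that $\eta$ is smaller than a constant depending on $s$ and $L$, since otherwise the claim is trivial. As $\eta\ge d^{-1/4}$, this gives $m\ge d/2$ and $1/m\le C\eta$. Run (3) with $M=I$. Write $Q=Q(T)$ and $S=\operatorname{sign}(V(0))\in\{\pm1\}^{m\times s}$.

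**1) The velocity hardly changes.** The scores $\nabla\log p_y$ and $\nabla\log q$ have mean zero. By independence, $\mathbb E\Psi=0$ and $\mathbb E\|\Psi\|_F^2\le4L^2m$. Lemma 3.1 then gives $\mathbb E\|\dot V(t)\|_F\le2L\sqrt{nm}$ for every $t$. By the inequalities of Chebyshev and Markov, the event $G_0$ on which

$$
\big\|V(0)^\top S-m\sqrt{2/\pi}\,I\big\|\le\frac m{10},\qquad \|V(0)\|_F\le2\sqrt{ms},\qquad \int_0^T\|\dot V\|_F\le\frac{\sqrt m}{10\sqrt s}
$$

has probability at least $1-C/m-CT\sqrt n\ge1-C\eta$. On $G_0$ we have $\|V(t)\|\le3\sqrt{ms}$ for $t\le T$.

**2) Sign vectors leak into the relevant coordinates.** Define matrices $N(t)$ and $Z(t)$ by

$$
Q(t)(0,Sc)=\big(N(t)c,\ Sc+Z(t)c\big),\qquad c\in\mathbb R^s.
$$

They vanish at $t=0$ and satisfy $\dot N=V^\top(S+Z)$ and $\dot Z=-VN$.

Work on $G_0$. Since $\|S\|\le\sqrt{ms}$, we have $\|(V(t)-V(0))^\top S\|\le m/10$. Also $\|Z\|\le\|Q(t)-I\|\,\|S\|\le3Tms$, so $\|V^\top Z\|\le9s^{3/2}\eta m\le m/10$. Therefore

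$$
\big\|N(t)-tm\sqrt{2/\pi}\,I\big\|\le0.3\,tm .
$$

For $v\in\mathbb R^s$, set $c=N(T)^{-1}v$ and $\delta=(0,Sc)$. Then $|c|\le3|v|/(mT)$, and for $t\le T$,

$$
\|\delta\|_\infty\le6\sqrt s\,\eta\varepsilon|v|,\qquad |N(t)c|\le3|v|,\qquad |Z(t)c|\le CT\sqrt m\,|v|.\tag{4}
$$

**3) The attack.** Draw $z\sim p_+$, $z'\sim p_-$ and $\xi\sim q$, independently of each other and of $(D,V(0))$. Put

$$
v=z'-z,\qquad x=(z,\xi),\qquad x'=(z',\xi).
$$

Let $G$ be the event that $G_0$ holds and $\|\delta\|_\infty\le\varepsilon$, and reset $\delta=0$ outside $G$. Both $G$ and $\delta$ are functions of $(D,V(0),v)$. By (4) and Markov's inequality, $\mathbb P(G)\ge1-C\eta$.

The attacker reproduces this experiment as follows.

* If the test label is $+1$, it treats the training set as $D$ and the test point as $x$. It draws $V(0)$ and $z'$, and outputs $\delta$.
* If the test label is $-1$, it treats the training set as $D(T)$ and the test point as $x'$. It draws an independent standard Gaussian $V(T)$, runs (3) backward to obtain $(D,V(0))$, draws $z$, and outputs $\delta$.

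By Lemma 3.1, both cases produce the joint law described above. The error under attack is therefore

$$
\pi_+\,\mathbb E\big[1-F(x+\delta;D)\big]+\pi_-\,\mathbb E\,F(x'+\delta;QD).\tag{5}
$$

**4) The rotated test point has almost the right law.** Condition on $(D,V(0),v)$ in $G$. Then $x$ has density

$$
\varrho(z,\xi)\propto p_+(z)\,p_-(z+v)\,q(\xi).
$$

Consider the isometries $\Phi_t(x)=Q(t)x+(0,Z(t)c)$. They satisfy $\frac{d}{dt}\Phi_t(x)=b_t(\Phi_t(x))$, where

$$
b_t(z,\xi)=\big(V^\top\xi-V^\top Zc,\ -V(z+Nc)\big).
$$

Since $\Phi_t$ preserves volume, the total variation distance $\Delta$ between the conditional laws of $\Phi_T(x)$ and $x$ satisfies

$$
2\Delta=\int|\varrho\circ\Phi_T-\varrho|\le\int_0^T\!\!\int|\langle\nabla\log\varrho,b_t\rangle|\,\varrho\ dx\,dt .
$$

By (4), and because $T\sqrt m\le1$,

$$
|\langle\nabla\log\varrho,b_t\rangle|\le\big(|\nabla\log p_+(z)|+|\nabla\log p_-(z')|\big)\big(|V^\top\xi|+C\sqrt m\,|v|\big)+|V^\top\nabla\log q(\xi)|\,\big(|z|+3|v|\big).
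$$

Now remove the conditioning. For each $t$, the matrix $V(t)$ is standard Gaussian and independent of $(z,z',\xi)$. Hence $\mathbb E|V^\top\xi|^2$ and $\mathbb E|V^\top\nabla\log q(\xi)|^2$ are at most $sLm$. The Cauchy–Schwarz inequality gives

$$
\mathbb E[\mathbf 1_G\Delta]\le CT\sqrt m\le C\eta .
$$

**5) Conclusion.** On $G$ we have

$$
Q(x+\delta)=\Phi_T(x)+(v,0)+\delta,\qquad x'+\delta=x+(v,0)+\delta .
$$

Step 4 and rotation invariance give

$$
\mathbb E\big[\mathbf 1_GF(x'+\delta;QD)\big]\ge\mathbb E\big[\mathbf 1_GF(Q(x+\delta);QD)\big]-C\eta=\mathbb E\big[\mathbf 1_GF(x+\delta;D)\big]-C\eta .
$$

Thus (5) is at least $\min(\pi_+,\pi_-)(\mathbb P(G)-C\eta)$, which proves the theorem. ∎

## Appendix B. Lower bound in Theorem 4.1

### B.1 From rotations to robust error

The following lemma requires only that the class densities $p_\pm$ exist. It is used again in Appendix D.

**Lemma B.1.** *Fix the law of $(z,y)$, let $\xi$ be standard Gaussian, and let $\mathcal K=\varepsilon\mathbb B\times K$ with $\varepsilon\to\varepsilon_0$. Let $\mathcal G\subset\mathbb R^s$ be symmetric, convex and compact. Suppose there are random orthogonal matrices $Q$, defined jointly with $D$, such that:*

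1. *$QD$ has the law of $D$, and $\|Q-I\|=o_P(1)$;*
2. *for each fixed $v\in2\mathcal G$, there is a random $\delta\in K$ with $|Q(0,\delta)-(v,\delta)|=o_P(1)$.*

*Then every sequence of rotation invariant algorithms has $\liminf\operatorname{Err}\ge R(\varepsilon_0\mathbb B+\mathcal G)$.*

*Proof.* We begin with a continuity fact. Let $x$ have density $f(z)\gamma_m(\xi)$ for a fixed density $f$. Then the total variation distance between the laws of $Qx+r$ and $x$ tends to zero as $\|Q-I\|+|r|\to0$, uniformly in $m$.

For translations, this follows from the $L^1$ continuity of translates of $f$ and the dimension-free bound for a Gaussian shift. For rotations, write the density as $\ell(z)\gamma_d(x)$, with $\ell\in L^1(\gamma_s)$. Under $\gamma_d$, the first $s$ coordinates of $x$ and of $Q^\top x$ are both standard Gaussian, and their mean squared distance is at most $s\|Q-I\|^2$. Approximating $\ell$ in $L^1(\gamma_s)$ by a Lipschitz function proves the fact.

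Let $a(x;D)$ and $b(x;D)$ be the probabilities over the seed that $f_D$ is identically $+1$, respectively $-1$, on $x+\mathcal K$. Let $a_d(z)$ and $b_d(z)$ be their averages over $\xi$ and $D$. Then

$$
1-\operatorname{Err}=\int(\pi_+p_+a_d+\pi_-p_-b_d).\tag{6}
$$

Put $\mathcal C=\varepsilon_0\mathbb B+\mathcal G$. Fix $u=2k+v\in2\mathcal C$, with $k\in\varepsilon_0\mathbb B$ and $v\in2\mathcal G$. Choose $k_d\in\varepsilon\mathbb B$ with $k_d\to k$, and take $\delta$ from condition 2. Draw $x\sim f\otimes\gamma_m$ independently of $(D,Q,\delta)$, and define $\hat x$ by

$$
\hat x+(-k_d,\delta)=Q\big(x+(k_d,\delta)\big).
$$

Rotation invariance gives

$$
a(x;D)+b(\hat x;QD)\le F\big(x+(k_d,\delta);D\big)+1-F\big(\hat x+(-k_d,\delta);QD\big)=1 .
$$

We can write $\hat x=Q(x+(k,0))+(k+v,0)+r$, where $r=o_P(1)$ does not depend on $x$. By the continuity fact, the law of $\hat x$ given $(D,Q,\delta)$ is within $o_P(1)$ of the law of $(z+u,\xi)$. Since $QD$ has the law of $D$,

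$$
\limsup_d\int f(z)\big(a_d(z)+b_d(z+u)\big)\,dz\le1.\tag{7}
$$

Pass to a subsequence along which (6) tends to its upper limit and $a_d,b_d$ converge weak-$*$ in $L^\infty(\mathbb R^s)$ to $\bar a,\bar b$. In (7), take $f$ uniform on small balls. This shows that $\bar a(z)+\bar b(z')\le1$ whenever $z$ and $z'$ are Lebesgue points of $\bar a$ and $\bar b$ with $z'-z\in2\mathcal C$.

For $t\in(0,1)$, let $A_+$ consist of the Lebesgue points with $\bar a>t$, and $A_-$ of those with $\bar b>1-t$. Since $\mathcal C-\mathcal C=2\mathcal C$, the sets $A_++\mathcal C$ and $A_-+\mathcal C$ are disjoint. By (2) and inner regularity,

$$
\pi_+\int_{A_+}p_++\pi_-\int_{A_-}p_-\le1-R(\mathcal C).
$$

Integrating over $t$ bounds the limit of (6) by $1-R(\mathcal C)$. ∎

### B.2 Half a period of the flow

We verify the conditions of Lemma B.1 with $\mathcal G=\tau\mathcal E$. The function $h_K$ is $\operatorname{rad}(K)$-Lipschitz, so the Gaussian Poincaré inequality gives $h_K(g)=(\tau+o_P(1))\sqrt n$. Hence, for $\theta$ uniform on the unit sphere of $\mathbb R^m$,

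$$
h_K(\theta)=(\tau+o_P(1))\sqrt{n/d}.\tag{8}
$$

Here $\Psi=\xi\psi^\top$. Run (3) with $M=J$ until $T=\pi/\sqrt n$, and put $Q=Q(T)$ and

$$
W=\int_0^TV\,dt,\qquad \varphi=\int_0^T\|V\|\,dt,\qquad \Lambda=\int_0^T\max_{\delta\in K}|V^\top\delta|\,dt .
$$

By stationarity, $\mathbb E\varphi\le C\sqrt{m/n}\to0$ and $\mathbb E\Lambda\le CT\omega(K)=O(1)$. Together with Lemma 3.1, this gives condition 1.

**1) The distance traveled.** Fix $a\in\mathbb R^s$ with $|J^{-1/2}a|=1$, and let $u(t)=V(t)a$. At each fixed time, $u\sim\mathcal N(0,I_m)$ is independent of

$$
\dot u=\sum_i\xi_i\,\langle\psi(z_i,y_i),J^{-1}a\rangle .
$$

The scalar coefficients in this sum have second moment $1$ and are independent of the $\xi_i$. By the law of large numbers, $|\dot u|/(\sqrt n\,|u|)\to1$ in probability. The mean of this nonnegative ratio is at most $\sqrt{m/(m-2)}$, so the convergence also holds in $L^1$. Since its law does not depend on $t$,

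$$
\Theta:=\int_0^T\Big|\frac{|\dot u|}{|u|}-\sqrt n\Big|\,dt=o_P(1).
$$

In the same way, $\frac1T\int_0^T\big||u|/\sqrt m-1\big|\,dt=o_P(1)$.

Finiteness of $\Theta$ implies that $u$ never vanishes. Its direction moves at speed at most $|\dot u|/|u|$. The angle $\alpha(t)$ between $u(t)$ and $u(T/2)$ is therefore at most $\sqrt n\,|t-T/2|+\Theta$, and so

$$
\cos\alpha(t)\ge\cos\big(\sqrt n\,(t-T/2)\big)-\Theta .
$$

Projecting $Wa=\int_0^Tu\,dt$ onto the direction of $u(T/2)$ gives

$$
|Wa|\ge\int_0^T|u|\cos\alpha\,dt\ge(2-o_P(1))\sqrt{m/n}.\tag{9}
$$

**2) The reachable shifts.** The flow commutes with rotations of $\mathbb R^m$ applied to $V$ and all the $\xi_i$. These rotations preserve the initial law, so the direction of $Wa$ is uniform. By (8) and (9), for each fixed $a\in\mathbb R^s$,

$$
h_K(Wa)\ge2\tau|J^{-1/2}a|-o_P(1).
$$

The left side is the support function of $W^\top K$, and $2\tau|J^{-1/2}a|$ is that of $2\tau\mathcal E$. The left side is $\Lambda$-Lipschitz in $a$, so a finite net makes the inequality uniform over $|a|\le1$. Since $W^\top K$ is convex, each $v\in2\tau\mathcal E$ is at distance $o_P(1)$ from it. Let $\delta$ be the point of least norm in $K$ that attains this distance.

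**3) The remainder.** Write $Q(t)(0,\delta)=(\nu(t),\delta+\zeta(t))$. Then $\dot\nu=V^\top(\delta+\zeta)$ and $\dot\zeta=-V\nu$, so

$$
\sup|\nu|\le\Lambda+\varphi\sup|\zeta|,\qquad \sup|\zeta|\le\varphi\sup|\nu| .
$$

When $\varphi\le1/2$, these give $|\zeta(T)|\le2\varphi\Lambda$ and $|\nu(T)-W^\top\delta|\le2\varphi^2\Lambda$. Both bounds are $o_P(1)$. This is condition 2, and the lower bound follows. ∎

## Appendix C. Upper bound in Theorem 4.1

Put $\rho=d/n\to0$. For a $d\times s$ matrix $U$ with orthonormal columns, let $P_U$ be the law of $(x,y)$ when the relevant features are $z=U^\top x$. Its density is $\pi_y\,(p_y/\gamma_s)(U^\top x)\,\gamma_d(x)$. For a unit vector $e$ and a smooth bounded $f$ with bounded gradient, integration by parts gives

$$
\mathbb E_U\big[\langle e,x\rangle f-\partial_ef\big]=\mathbb E_U\big[f\,\langle\psi(U^\top x,y),U^\top e\rangle\big].\tag{10}
$$

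Fix $\eta>0$. Choose a function $\chi(z,y)\in\mathbb R^s$, smooth and compactly supported in $z$, so close to $\psi$ in $L^2$ that $H=\mathbb E\,\psi\chi^\top$ is invertible and

$$
H^{-\top}\,\mathbb E[\chi\chi^\top]\,H^{-1}\preceq(1+\eta)J^{-1}.\tag{11}
$$

Steps 1 to 3 estimate $U$ from a sample of $P_U$. All their bounds are uniform in $U$.

**1) A preliminary estimate.** Along a smooth path $U_t$, the derivative of the density has $L^1$ norm $\mathbb E_{U_t}|\langle\psi,\dot U_t^\top x\rangle|\le C\|\dot U_t\|_F$. Orthonormalizing the segment between two nearby frames gives

$$
\operatorname{TV}(P_U,P_{U'})\le C\|U-U'\|_F.\tag{12}
$$

The frames have a $\rho$-net of size $N$ with $\log N\le Cd\log(1/\rho)$.

We use the minimum distance estimate (Devroye & Lugosi, 2001, Chapters 6 and 7). Given $N\ge2$ candidate laws and $n_1$ observations, it selects a candidate whose expected total variation error is at most three times the best error plus $C\sqrt{\log N/n_1}$. Apply it to the net with $n_1=\lceil n\rho^{1/4}\rceil=o(n)$ examples. The selected frame $\tilde U$ satisfies

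$$
\operatorname{TV}(P_{\tilde U},P_U)=O_P(\rho^{1/3}).
$$

The expectations in Steps 2 and 3 are conditional on $\tilde U$.

**2) Its subspace is close to the true one.** Let $\Pi=I-\tilde U\tilde U^\top$ and $\Gamma=\Pi U$. Take a unit vector $e\perp\tilde U$ and apply (10) to $f=\chi(U^\top x,y)$. The function $\langle e,x\rangle f-\partial_ef$ has mean zero under $P_{\tilde U}$ and mean $H^\top U^\top e$ under $P_U$. Its tenth moment is bounded under both laws, because $\chi$ has compact support. Hölder's inequality gives

$$
\|\Gamma\|\le C\operatorname{TV}(P_{\tilde U},P_U)^{9/10}=O_P(\beta),\qquad \beta:=\rho^{3/10}.
$$

Let $O$ be the orthogonal polar factor of $\tilde U^\top U$, and put $U_*=UO^\top$. Since $\|\tilde U^\top U-O\|\le\|\Gamma\|^2$,

$$
U_*=\tilde U+\Gamma O^\top+O_P(\beta^2).\tag{13}
$$

By (12), $\operatorname{TV}(P_{U_*},P_U)=O_P(\beta)$. As $U_*^\top x=Oz$, the law of $(Oz,y)$ under $P_U$ is within $O_P(\beta)$ of the law of $(z,y)$ in total variation.

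**3) One correction step.** With the remaining $n_2=n-n_1$ examples, set

$$
\hat B=\frac1{n_2}\sum_ix_i\,\chi(\tilde U^\top x_i,y_i)^\top,\qquad \hat U=\tilde U+\Pi\hat BH^{-1}.
$$

By (10), $\mathbb E\,\Pi\hat B=\Gamma\,\Xi$, where $\Xi=\mathbb E\big[\psi(z,y)\chi(\tilde U^\top x,y)^\top\big]$. Replacing $\tilde U^\top x$ by $Oz$ changes $\Xi$ by $O_P(\beta)$, since $\chi$ is Lipschitz. For each component $\chi_l$, integration by parts gives

$$
O\,\mathbb E\big[\psi(z,y)\chi_l(Oz,y)\big]=\mathbb E\big[Oz\,\chi_l(Oz,y)-(\nabla\chi_l)(Oz,y)\big].
$$

The right side is the mean of a bounded function of $(Oz,y)$. It is therefore within $O_P(\beta)$ of its value at $O=I$, which is the $l$-th column of $H$. Hence $\Xi=O^\top H+O_P(\beta)$, and (13) gives

$$
\mathbb E\hat U=U_*+O_P(\beta^2)=U_*+o_P(\sqrt\rho).
$$

For the fluctuation, let $x^\perp=x-Uz$ and $B_0=n_2^{-1}\sum_ix_i^\perp\chi(Oz_i,y_i)^\top$. The matrix $B_0$ has mean zero. Since $\chi$ is bounded and Lipschitz,

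$$
\mathbb E\|\hat B-\mathbb E\hat B-B_0\|_F^2\le\frac{C(1+d\|\Gamma\|^2)}{n_2}=o_P(\rho).
$$

Given the pairs $(z_i,y_i)$, and in an orthonormal basis of $U^\perp$, the matrix $B_0$ has $m$ independent Gaussian rows with covariance $n_2^{-2}\sum_i\chi\chi^\top(Oz_i,y_i)$. So $B_0^\top B_0=\rho\,(\mathbb E\chi\chi^\top+o_P(1))$. Using (11), we conclude that with probability tending to one,

$$
|(\hat U-U_*)a|\le(1+\eta)\sqrt\rho\,|J^{-1/2}a|\qquad\text{for all }a\in\mathbb R^s.\tag{14}
$$

**4) The classifier.** Rotate the training set by a Haar random orthogonal matrix, compute $\hat U$, and rotate it back. Every classifier of the form $g(\hat U^\top x)$ then defines a rotation invariant algorithm. Moreover, (14) holds with $U$ equal to the first $s$ coordinate vectors.

Let $\hat U_2$ consist of the last $m$ rows of $\hat U$. Its law is invariant under rotations of $\mathbb R^m$, and the corresponding rows of $U_*$ vanish. By (8) and (14), for each fixed $a$,

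$$
h_K(\hat U_2a)\le(1+\eta)\tau|J^{-1/2}a|+o_P(1).
$$

Taking $a$ in a finite net shows that $\hat U_2^\top K$ lies within $o_P(1)$ of $(1+\eta)\tau\mathcal E$. For a fresh test point, it follows that $\hat U^\top(x+\mathcal K)$ lies within $C\eta+o_P(1)$ of

$$
Oz+\mathcal C,\qquad \mathcal C=\varepsilon_0\mathbb B+\tau\mathcal E .
$$

Take any compact sets $A_\pm$ admissible in (2). The sets $A_++\mathcal C$ and $A_-+\mathcal C$ are a positive distance apart. Let $g$ output the label of the nearer one, and choose $\eta$ small compared with that distance. Outside an event of probability $o(1)$, the classifier is correct on all of $x+\mathcal K$ whenever $Oz\in A_y$.

By Step 2, $\mathbb P(Oz\in A_y)\to\mathbb P(z\in A_y)$. Taking the supremum over $A_\pm$ in (2) completes the proof. ∎

## Appendix D. Proofs for Section 5

**Proof of Proposition 5.1.** We use the entropy potential, as in Amid & Warmuth (2020) and Vaškevičius et al. (2020). The flow keeps $u=v$, so $w>0$ and $\dot w=-2w\odot\nabla\widehat{\mathcal L}(w)$. Let

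$$
\Phi(w)=\|w\|_1-\log w_1 .
$$

Then $\Phi\ge\max(1,\|w\|_1/2)$ and $\Phi(w(0))=1+\log d$. By convexity,

$$
\dot\Phi=-2\langle\nabla\widehat{\mathcal L}(w),w-e_1\rangle\le-2\big(\widehat{\mathcal L}(w)-\widehat{\mathcal L}(e_1)\big).\tag{15}
$$

Each coordinate of $\nabla\widehat{\mathcal L}(e_1)$ is an average of centered sub-Gaussian variables. Hence $\|\nabla\widehat{\mathcal L}(e_1)\|_\infty\le C/T$ with probability tending to one. On this event,

$$
\widehat{\mathcal L}(e_1)-\widehat{\mathcal L}(w)\le(C/T)\|w-e_1\|_1\le3C\Phi/T .
$$

Grönwall's inequality gives $\|w(T)\|_1\le C\log d$. Since $\widehat{\mathcal L}$ decreases along the flow, integrating (15) also gives $\widehat{\mathcal L}(w(T))-\widehat{\mathcal L}(e_1)\le(\log d)/(2T)$.

By symmetrization and contraction, the empirical and population risks differ by $O_P(r\sqrt{\log d/n})$ uniformly on the $\ell_1$ ball of radius $r$. The excess risk of $w(T)$ is thus $O_P(\sqrt{\log^3d/n})=o_P(1)$. The population risk is a convex function of $(w_1,|w_{2:d}|)$ that does not depend on $d$ and has its unique minimum at $(1,0)$. Hence $|w(T)-e_1|=o_P(1)$.

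An attack changes the score by at most $\varepsilon\|w(T)\|_1=o_P(1)$. With probability tending to one, the classifier therefore equals $\operatorname{sign}(x_1)$ on all of $x+\mathcal K$. ∎

**Proof of Theorem 5.2.** We use the following result of Balcan & Long (2013). Under an isotropic log-concave law in dimension $d\ge4$, with probability $1-\alpha$ every homogeneous halfspace consistent with the sample has error at most $C(d+\log(1/\alpha))/n$. In our setting, every consistent unit vector is therefore at angle $O_P(d/n)$ from $e_1$.

For part 2, the unit maximum-margin vector satisfies $|w-e_1|=O_P(d/n)$. It follows that $\varepsilon\|w\|_1\le\varepsilon+O_P(\varepsilon d^{3/2}/n)=o_P(1)$, so the robust error tends to zero.

For part 1, draw $w$ uniformly from the unit vectors consistent with $D$. Write $w=(\cos\varphi,\,e\sin\varphi)$ with $e$ a unit vector in $\mathbb R^{d-1}$. Let $Q$ be the rotation in the plane of $w$ and $e_1$ that takes $w$ to $e_1$. Then $\|Q-I\|\le\varphi=o_P(1)$.

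*The law is preserved.* Let $O$ be an independent Haar random orthogonal matrix. Put $\tilde D=OD$, $\theta=Oe_1$ and $\theta'=Ow$. Given $\tilde D$, the vectors $\theta$ and $\theta'$ are independent and uniform on the cell of consistent unit vectors. Given $(\tilde D,\theta,\theta')$, the matrix $O$ is uniform among orthogonal matrices with first column $\theta$.

The matrix $O'=OQ^\top$ is obtained from $O$ by the planar rotation taking $\theta$ to $\theta'$. It is therefore uniform among orthogonal matrices with first column $\theta'$. Thus $(\tilde D,O')$ has the law of $(\tilde D,O)$, and $QD=O'^\top\tilde D$ has the law of $D$.

*The angle is not too small.* The inputs of $\tilde D$ are independent of $\theta$. They cut the sphere into at most $2(3n/(d-1))^{d-1}$ cells (Cover, 1965). A cap of angular radius $\varphi_0\le1$ has measure at most $\varphi_0^{d-1}$, so each cell contributes at most $\varphi_0^{d-1}$ to $\mathbb P(\varphi\le\varphi_0)$. Taking $\varphi_0=(d-1)/(6n)$ gives $\mathbb P(\varphi\le\varphi_0)\le2^{2-d}$.

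*Every fixed shift is reachable.* By symmetry $e$ is uniform, so $\|e\|_1\ge\sqrt d/2$ with probability tending to one. For fixed $v\in\mathbb R$, let

$$
\delta=\frac{v\operatorname{sign}(e)}{\|e\|_1\sin\varphi}.
$$

Then $Q(0,\delta)=(v,\ \delta-v\tan(\varphi/2)\,e)$. With probability tending to one, $\|\delta\|_\infty\le C|v|n/d^{3/2}\le\varepsilon$, and we set $\delta=0$ otherwise.

Apply Lemma B.1 to the smaller perturbation set $\{0\}\times[-\varepsilon,\varepsilon]^{d-1}$. It gives $\liminf\operatorname{Err}\ge R([-r,r])$ for every $r$. In (2), one of the sets $A_\pm$ must miss $[-r,r]$, so $R([-r,r])\ge\frac12-\mathbb P(|z|>r)$. Letting $r\to\infty$ completes the proof. ∎
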